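# One Gradient Buffer Suffices: Accelerating Stochastic Least Squares without Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory-efficient optimizers such as Alada keep two large matrices, the iterate and a gradient buffer, and fit momentum into the latter. This work determines what momentum is worth in streaming least squares. We construct a schedule of step-sizes and batch sizes that accelerates plain minibatch SGD. On noiseless problems with Gaussian features of covariance $\mu I\preceq H\preceq LI$, it reduces the expected error by a constant factor using $(L/\mu)^{o(1)}\operatorname{tr}(H^{1/2})/\sqrt\mu$ samples. This can be polynomially smaller than the bound for accelerated SGD. In the worst case over covariances between $\mu I$ and a given matrix, no momentum method with prescribed scalar coefficients improves on it by more than $(L/\mu)^{o(1)}$, however many buffers it keeps. The buffer itself matters: with batch size one, no prescribed step-sizes give SGD a square-root dependence on $L/\mu$. For Gaussian features with eigenvalues $i^{-\nu}$, $1<\nu\le2$, and source exponent at most two, one pass attains the minimax exponent over all algorithms, with or without label noise.

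**Index Terms:** Memory-efficient optimization, stochastic acceleration, step-size schedules, least squares.

## I. Introduction

We study the matrix least-squares problem
$$\min_{X\in\mathbb R^{m\times n}} f(X)=\mathbb E_{\xi\sim\mathcal D}[F(X;\xi)],\qquad F(X;\xi)=\tfrac12\|Xy-z\|^2, \tag{1}$$
where $\xi=(y,z)$ consists of a feature vector and a target. Each sample supplies one gradient and is then discarded. The covariance $H=\mathbb E[yy^\top]$ has eigenvalues $h_1\ge\dots\ge h_n$.

Minibatch SGD holds the iterate and a buffer in which gradients are summed. Adam [1] adds two matrices that estimate the first and second moments of the gradient. Adafactor [2] compresses the second moment and drops the first. Alada [3] recovers the first moment by keeping it in the gradient buffer. Behind these designs lies a quantitative question: *how many samples does an optimizer lose if it keeps no moments at all?*

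The standard bounds for (1) suggest a polynomial loss. We show that the loss relative to momentum methods is subpolynomial if the buffer accumulates batches of carefully varied sizes.

1. **One buffer accelerates.** Under a moment condition on the gradient noise and an explicit sample-size condition, scheduled minibatch SGD satisfies a ridge-type risk bound, up to a subpolynomial factor (Theorem 1). The spectrum of $H$ is arbitrary.
2. **More buffers add little.** On noiseless Gaussian problems, the resulting worst-case sample complexity is nearly optimal among all momentum methods with prescribed scalar coefficients (Theorem 2).
3. **Accumulation is needed.** With batch size one, every prescribed schedule has a worse dependence on $L/\mu$. The exponent in this lower bound tends to one as $n$ grows (Theorem 3).
4. **Preconditioning can add little as well.** On Gaussian power-law problems with decay $1<\nu\le2$ and source exponent at most two, no algorithm has a better worst-case error exponent (Corollary 2 and Proposition 2).

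**Table I.** Sample bounds for reducing the error by a constant factor on noiseless Gaussian problems with $\mu I\preceq H\preceq LI$. Logarithms are omitted.

| Method | Momentum | Samples | Case $h_i=i^{-2}$ |
|---|---|---|---|
| SGD, constant step-size | no | $\operatorname{tr}(H)/\mu$ | $n^2$ |
| Accelerated SGD [4] | yes | $\sqrt{n\operatorname{tr}(H)/\mu}$ | $n^{3/2}$ |
| Algorithm 1 | no | $(L/\mu)^{o(1)}\operatorname{tr}(H^{1/2})/\sqrt\mu$ | $n^{1+o(1)}$ |

All results concern quadratic losses and exact arithmetic. The constants in the subpolynomial factor are large, so the results settle exponents and do not establish a practical speed-up.

*Notation.* $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|W\|_H^2=\operatorname{tr}(WHW^\top)$. For the minimizer $X_*$, we have $\|X-X_*\|_H^2=2(f(X)-f(X_*))$. Logarithms are natural, and $O(\cdot)$ hides absolute constants. We write $x^{o(1)}$ for a factor at most $\exp(O(\sqrt{\log x\log\log x}))$, with $x$ replaced by $16$ if it is smaller.

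## II. Preliminaries on momentum methods

A *linear momentum method* with $N$ samples computes
$$X_{t+1}=X_1-\sum_{s=1}^t c_{t,s}\nabla F(X_s;\xi_s),\qquad t=1,\dots,N, \tag{2}$$
and returns $X_{N+1}$. The coefficients $c_{t,s}$ are arbitrary real numbers fixed in advance. The class includes heavy ball, Nesterov's method, iterate averaging, minibatching, and any number of moving averages with any schedules. Its members may store every past gradient.

Minibatch SGD is the special case that, after reindexing, reads
$$X_{t+1}=X_t-\frac{\eta_t}{b_t}\sum_{i=1}^{b_t}\nabla F(X_t;\xi_{t,i}). \tag{3}$$
In a direction of curvature $h$, the steps strictly between $s$ and $t$ multiply the mean error by
$$Q_{s,t}(h)=\prod_{s<r<t}(1-\eta_rh).$$

With exact gradients, Chebyshev step-sizes accelerate (3) [5]. With sampled gradients, a long step enlarges the error in directions of high curvature. This enlarges the sampling noise, which then contaminates directions of low curvature. Using a large batch at every step suppresses the feedback but wastes samples. Our schedule uses large batches only where they are needed.

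## III. A multiscale step-size schedule

Fix integers $k,J\ge1$ and put
$$K=2^k,\qquad \rho=K^2/2,\qquad M=12kK+1,\qquad T=M^J.$$

We first form one cycle of $K$ Chebyshev steps, ordered by recursive factorization as in [6], [7]. Start from the list $(0)$. Replace every entry $c$ by the pair $(\sqrt{2+c},-\sqrt{2+c})$, and do this $k$ times to obtain $(w_1,\dots,w_K)$. Set
$$\gamma_i=\frac4{2\cosh(2/K)-w_i},$$
and extend $(\gamma_i)$ periodically.

Next we interleave rescaled copies of the cycle. Every $0<t<T$ can be written uniquely as $t=M^j(i+Mr)$ with integers $j,r\ge0$ and $1\le i<M$. We call $j$ the *level* of $t$ and define
$$\ell_t=M^j,\qquad \eta_t=\rho^j\gamma_i/L. \tag{4}$$
We also put $\ell_0=T$.

Level $j$ reduces the error at curvatures in $(L\rho^{-j-1},L\rho^{-j}]$. The more frequent steps of lower levels repair its effect on higher curvatures. As a result, only the longest step of an interval can cause substantial growth.

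**Proposition 1.** For $0\le s<t\le T$, let $q_{s,t}$ be the largest of $1$ and the numbers $\ell_r/(t-s)$ with $s<r<t$. Then, for $0<h\le L$,
$$|Q_{s,t}(h)|\le\frac{\Gamma q_{s,t}^2}{1+(t-s)^2h/L},\qquad \Gamma=4e^2\,16^4K^{20}(18k)^{4J}. \tag{5}$$

All proofs are in the appendices.

## IV. Implementation

### A. Batch sizes

A step receives a large batch if it is long, if it closely follows a long step or the start, or if it is near the end. Given a budget $N$, define
$$p_t=\max_{0\le r<t}\frac{\ell_r}{t-r},\qquad \pi_t=\ell_t\,p_t\,\frac T{T-t},\qquad B=\frac N{2\sum_{0<s<T}\pi_s},\qquad b_t=\lceil B\pi_t\rceil. \tag{6}$$
The total number of samples is at most $N/2+T$.

### B. Parameter settings

The user chooses a resolution $\lambda\in(0,L]$, which plays the role of a ridge parameter. We set
$$\kappa=\max\{16,L/\lambda\},\qquad k=\big\lceil\sqrt{\log\kappa\log\log\kappa}\,\big\rceil,\qquad J=\min\{j:M^j\ge\sqrt\kappa\}. \tag{7}$$

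**Algorithm 1** (multiscale SGD)

> **Input:** $X_1$, $L$, $\lambda$, $N$
>
> **for** $t=1,\dots,T-1$:
> 1. Compute $\eta_t$ and $b_t$ from (4), (6) and (7), and set $G\leftarrow0$.
> 2. Repeat $b_t$ times: draw $\xi\sim\mathcal D$ and set $G\leftarrow G+\nabla F(X_t;\xi)$.
> 3. Set $X_{t+1}=X_t-(\eta_t/b_t)G$.
>
> **return** $X_T$

The schedule depends only on $L$, $\lambda$ and $N$. The quantities $\eta_t$ and $\pi_t$ can be computed from the digits of $t$, and $B$ from one preliminary scalar sum. Thus the method stores $X$, $G$ and a constant number of scalars.

## V. Convergence

**Assumption 1.** Samples are independent, $\mathbb E\|z\|^2<\infty$, and $0\prec H\preceq LI$.

**Assumption 2.** There are $\sigma\ge0$ and a nonincreasing function $a:(0,\infty)\to[0,\infty)$ such that, for all $X$ and $\theta>0$,
$$\mathbb E\big\|(\nabla F(X;\xi)-\nabla f(X))(H+\theta I)^{-1}\big\|_H^2\le a(\theta)\big(\|X-X_*\|_H^2+\sigma^2\big). \tag{8}$$

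Roughly, $a(\theta)$ is the batch size needed to estimate the gradient at curvatures above $\theta$. Suppose that $\mathbb E[\|X_*y-z\|^2\mid y]\le\sigma^2$. Appendix C verifies (8) in two standard settings.

- **(A) Bounded kurtosis.** If $\mathbb E\langle y,u\rangle^4\le\alpha(u^\top Hu)^2$ for all $u$, we may take $a(\theta)=2\alpha d(\theta)$, where $d(\theta)=\sum_ih_i^2/(h_i+\theta)^2$. Centered Gaussian features have $\alpha=3$.
- **(B) The conditions of [4].** If $\mathbb E[\|y\|^2yy^\top]\preceq R^2H$ and $\mathbb E[(y^\top H^{-1}y)yy^\top]\preceq\tilde\kappa H$, we may take $a(\theta)=2\min\{R^2/\theta,\tilde\kappa\}$.

**Theorem 1.** There is an absolute constant $C$ with the following property. Suppose Assumptions 1 and 2 hold, and let $0<\lambda\le L$. Put
$$\Lambda=\exp\big(C\sqrt{\log\kappa\log\log\kappa}\big),\qquad N_\lambda=\sup_{\lambda\le\theta\le L}\sqrt{\theta/\lambda}\,\big(1+a(\theta)\big).$$
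If $N\ge\Lambda N_\lambda$, then Algorithm 1 uses at most $N$ samples and
$$\mathbb E\|X_T-X_*\|_H^2\le\Lambda\left(\lambda^2\big\|(X_1-X_*)(H+\lambda I)^{-1}\big\|_H^2+\frac{\sigma^2a(\lambda)}N\right). \tag{9}$$

In setting (A), the two terms have the form of the bias and variance of ridge regression.

*Remark (Source of the gain).* Curvature $\theta$ calls for about $\sqrt{\theta/\lambda}$ updates with $a(\theta)$ samples each. Combining the largest number of updates with the largest batch would cost $\sqrt{L/\lambda}\,a(\lambda)$ samples. Algorithm 1 pays only for the most expensive single scale.

**Corollary 1** (Accelerated rates). Suppose Assumptions 1 and 2 hold with $\sigma=0$, and let $D\ge\sqrt L+\sup_{\theta>0}\sqrt\theta\,a(\theta)$.

1. For every $N$, either $X_1$ itself or the output of Algorithm 1, with $\lambda$ chosen from $N$ and $D$, satisfies
$$\mathbb E\|X-X_*\|_H^2\le N^{o(1)}\,\frac{D^2\|X_1-X_*\|^2}{N^2}.$$
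2. If $H\succeq\mu I$, one run with $(L/\mu)^{o(1)}D/\sqrt\mu$ samples reduces $\mathbb E\|X-X_*\|_H^2$ by a factor of at least four. Restarting gives geometric convergence.

*Remark (Comparison with accelerated SGD).* Take $L=h_1$. In setting (B), we can use $D=3\sqrt{R^2\tilde\kappa}$. This recovers the noiseless rates of [4] and [8] without momentum, up to the subpolynomial factor. In setting (A), the inequality $\sqrt\theta\,d(\theta)\le\operatorname{tr}(H^{1/2})$ allows $D=3\alpha\operatorname{tr}(H^{1/2})$. The trace $\operatorname{tr}(H^{1/2})$ is at most $\sqrt{n\operatorname{tr}H}$ and can be polynomially smaller.

**Corollary 2** (Power laws). Suppose Assumption 1 and setting (A) hold, with $h_i\le i^{-\nu}$ for some $\nu>1$. Suppose also that
$$X_1-X_*=WH^{(\zeta-1)/2},\qquad \|W\|\le1,\qquad 0<\zeta\le2. \tag{10}$$
Fix $\alpha,\nu,\zeta$. For a suitable $\lambda$, as $N\to\infty$ and uniformly in $m$ and $n$,
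$$\mathbb E\|X_T-X_*\|_H^2\le
\begin{cases}
N^{-\zeta\min\{\nu,2\}+o(1)},&\sigma=0,\\
N^{-\min\{2\zeta,\ \zeta\nu/(\zeta\nu+1)\}+o(1)},&\sigma=1.
\end{cases}$$

## VI. Lower bounds

Fix $\bar H\succeq\mu I$ with largest eigenvalue $L$. Say that a method *solves* $(\bar H,\mu)$ if its output satisfies
$$\mathbb E\|X-X_*\|_H^2\le\tfrac14\|X_1-X_*\|_H^2$$
for every $X_*$, whenever $y\sim\mathcal N(0,H)$, $z=X_*y$ and $\mu I\preceq H\preceq\bar H$. By Corollary 1, Algorithm 1 does so with $(L/\mu)^{o(1)}\operatorname{tr}(\bar H^{1/2})/\sqrt\mu$ samples.

### A. Any number of buffers

**Theorem 2.** Every linear momentum method (2) that solves $(\bar H,\mu)$ has
$$N\ge\frac{\operatorname{tr}(\bar H^{1/2})}{200\,(1+\log_4(L/\mu))\sqrt\mu}.$$

### B. No accumulation

**Theorem 3.** If SGD with batch size one and prescribed real step-sizes solves $(LI,\mu)$ with its last iterate, then
$$N\ge\tfrac1{10}(L/\mu)^{1/(1+(n+2)^{-1/2})}.$$

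The exponent exceeds $0.63$ for every $n$ and tends to one. On the same class, Algorithm 1 needs only $n(L/\mu)^{1/2+o(1)}$ samples.

### C. Arbitrary algorithms

The next bound is classical in nature [9], and we include a proof for our setting. It covers adaptive and second-order methods as well as methods that store all samples.

**Proposition 2.** Let $m=1$, $n\ge4N$, and $y\sim\mathcal N(0,H)$ with $h_i=i^{-\nu}$. For every estimator based on $N$ samples, the supremum of $\mathbb E\|X-X_*\|_H^2$ over (10) is at least $cN^{-\zeta\nu}$ without label noise. With independent standard Gaussian label noise, it is at least $cN^{-\zeta\nu/(\zeta\nu+1)}$. Here $c>0$ depends only on $\zeta$ and $\nu$.

Both exponents in Corollary 2 are therefore optimal when $1<\nu\le2$.

## VII. Related work

Jain et al. [4] and Varre and Flammarion [8] accelerated stochastic least squares with Nesterov-type momentum. Kidambi et al. [10] gave instances on which heavy ball with constant parameters does not improve on SGD. For power-law spectra, Yarotsky and Velikanov [11] and Ferbach et al. [12] obtained improved exponents from scheduled momentum.

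The closest work in terms of rates is Yarotsky's corner gradient descent [13]. It multiplies the noiseless exponent $\zeta$ by up to $\min\{2,\nu,2/(\zeta+1/\nu)\}$, using a stationary method with infinite memory that can be approximated with several buffers. Part of the noiseless exponent in Corollary 2 thus appears there already. Our results need no momentum buffer, apply to arbitrary spectra and label noise, and come with lower bounds. With label noise, the usual one-pass SGD guarantees are minimax for $\zeta\ge1-1/\nu$ [14]. Harder problems have been treated with multiple passes [15] or momentum [16].

Chebyshev step-sizes are due to Young [5], and their stable ordering to Lebedev and Finogenov [6]. Agarwal, Goel and Zhang [7] bounded partial products of these schedules and analyzed additive perturbations. Lemma 1 below is a crude bound of that kind. The idea of repairing a long step by recursively scheduled short steps comes from Kelner et al. [17]. They treat separated spectral clusters, including a stochastic setting, at a cost that multiplies across clusters. The new ingredients here are the batch allocation (6) and the control of noise feedback across all scales. The convolution estimate in Lemma 3 is a discrete relative of the 3G inequality of potential theory [18].

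General smooth convex objectives behave differently. Long steps give partial acceleration [19], and randomized heavy-ball schedules are studied in [20]. Ma and Zhang [21] rule out Nesterov's rate for classical heavy ball with predetermined parameters. Our upper bounds make no claim about that class.

## VIII. Conclusion

On noiseless Gaussian least squares, scheduled minibatch SGD matches the worst-case sample complexity of every linear momentum method up to a subpolynomial factor. SGD with batch size one does not. On the power-law classes with $1<\nu\le2$, the same schedule has the best exponent of any algorithm. Reducing the overhead to a logarithmic factor and extending the result beyond quadratic losses remain open.

## Appendix A. Proof of Proposition 1

In Appendices A–C we take $L=1$. This is achieved by replacing $y$ with $y/\sqrt L$ and $X$ with $\sqrt L X$.

**Lemma 1.** We have $0<\gamma_i\le K^2$. For $u\in[1/\rho,1]$, any product of $r$ consecutive factors $1-\gamma_iu$ has absolute value at most $K^{14}e^{-\lfloor r/K\rfloor}$.

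*Proof.* Let $C_j$ be the monic polynomial with $C_j(2\cos\phi)=2\cos j\phi$. For $|c|<2$,
$$C_{2j}-c=(C_j-\sqrt{2+c})(C_j+\sqrt{2+c}).$$
Hence $\prod_{i=1}^K(w-w_i)=C_K(w)$ and $|w_i|<2$. The product over any dyadic block of $j$ indices equals $C_j(w)-c$ for some $|c|<2$.

Put $w_0=2\cosh(2/K)$, so that $4/K^2\le w_0-2\le8/K^2$. This gives $0<\gamma_i\le K^2$. With $w=w_0-4u\in[-2,2]$, we have
$$1-\gamma_iu=\frac{w-w_i}{w_0-w_i}.$$
A full period therefore contributes at most $2/C_K(w_0)=1/\cosh2<1/e$.

The remaining factors are indexed by a cyclic interval $S\subset\{1,\dots,K\}$. Both $S$ and its complement are disjoint unions of at most $2k$ dyadic blocks. On $[-2,w_0]$, each block polynomial is bounded by $2\cosh2+2<10$. Thus
$$\prod_{i\in S}|w-w_i|\le10^{2k},\qquad \prod_{i\in S}(w_0-w_i)=\frac{C_K(w_0)}{\prod_{i\notin S}(w_0-w_i)}\ge10^{-2k}.$$
The ratio is at most $10^{4k}\le K^{14}$. ∎

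To prove the proposition, put $\tau=t-s$. Choose $i\ge0$ with $\rho^{-i-1}<h\le\rho^{-i}$, and put $x=\tau/M^i$. For any positive integer $P$, the number of multiples of $P$ in $(s,t)$ differs from $\tau/P$ by at most one. We group the factors of $Q_{s,t}(h)$ by level.

*Levels below $i$.* Here $0\le\eta_rh\le K^2/\rho=2$, so each factor has absolute value at most one.

*Level $i$.* Since $K$ divides $M-1$, these factors form a consecutive run of the periodic sequence $1-\gamma_j\rho^ih$. There are at least $x-x/M-2\ge x/2-2$ of them. By Lemma 1, their product has absolute value at most $e^2K^{14}e^{-x/(2K)}$.

*Levels above $i$.* A factor of level $j>i$ has absolute value at most $K^2\rho^{j-i}\le K^{4(j-i)}$. If there are such factors, set aside one of highest level, with index $r_*$. Since $\rho\le M^2$, it is bounded by
$$\max\{1,K^2\ell_{r_*}^2h\}\le K^2q_{s,t}^2(1+h\tau^2).$$
For each $v\ge1$, at most $x/M^v$ of the other indices are divisible by $M^{i+v}$. Indeed, if any index is divisible by it, then so is $r_*$. The sum of $j-i$ over the other indices is therefore at most $x/(M-1)=x/(12kK)$. Their product is bounded by $K^{4x/(12kK)}\le e^{x/(4K)}$.

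Combining the groups gives
$$|Q_{s,t}(h)|\le e^2K^{16}q_{s,t}^2(1+h\tau^2)e^{-x/(4K)}. \tag{11}$$
Let $\Theta=(M/\sqrt\rho)^J\le(18k)^J$. If $i\le J$, then $\tau\sqrt h\le\Theta x$. If $i>J$, then $\tau\sqrt h\le\Theta$, because $\tau\le M^J$. In both cases $1+h\tau^2\le2\Theta^2(1+x)^2$. Since $1+x\le16Ke^{x/(16K)}$, we obtain
$$(1+h\tau^2)^2e^{-x/(4K)}\le4\Theta^4(16K)^4.$$
Substitution in (11) proves (5). ∎

## Appendix B. Sample count and noise feedback

**Lemma 2.** $\sum_{0<t<T}\pi_t\le3(J+1)^2(1+\log T)^2\,T$.

*Proof.* Let $[t]_P\in\{1,\dots,P\}$ be the residue of $t$ modulo $P$, and assign level $J$ to the index $0$. If $t$ has level $j$, then
$$p_t\le\sum_{i=j}^J\frac{M^i}{[t]_{M^i}}.$$
Indeed, an earlier index of level $i\ge j$ is at distance at least $[t]_{M^i}$. An index $r$ of lower level has $\ell_r/(t-r)\le1$, which is the term $i=j$.

Fix $i$ and $j$, and write $t=M^ju$, $U=T/M^j$ and $P=M^{i-j}$. This pair contributes at most
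$$T\sum_{u=1}^{U-1}\frac P{[u]_P\,(U-u)}$$
to $\sum_t\pi_t$. Write $u=U-rP+v$ with $r\ge1$ and $1\le v\le P$, and put $\chi=1+\log T$. The terms with $r=1$ sum to $\sum_{v<P}P/(v(P-v))\le2\chi$. For each $r\ge2$, they sum to at most $\chi/(r-1)$. The inner sum is thus at most $3\chi^2$. There are at most $(J+1)^2$ pairs. ∎

The next lemma shows that repeated feedback between error and noise remains bounded.

**Lemma 3.** Let $0\le\delta\le(80J)^{-2}$. Suppose nonnegative numbers $v_1,\dots,v_{T-1}$ satisfy
$$v_t\le S\Big(\frac Tt\Big)^3+\delta\sum_{0<s<t}v_s\Big(\frac{\ell_sq_{s,t}}{t-s}\Big)^3. \tag{12}$$
Then $\sum_{0<s<T}v_s\ell_s^3/(T-s)^3\le40JS$.

*Proof.* Put $g(u)=u^{-3}$ and $\varepsilon=1/(40J)$.

*Step 1: reduction to chains.* Define a $T\times T$ matrix by $A_{s,t}=\ell_s^3g(t-s)$ for $1\le s<t\le T$, with all other entries zero. If $q_{s,t}>1$ and $r$ attains its defining maximum, then
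$$q_{s,t}^3g(t-s)=\ell_r^3g(t-s)^2\le\ell_r^3g(r-s)g(t-r).$$
Hence the kernel in (12) is at most $(A+A^2)_{s,t}$.

Regard $v=(v_1,\dots,v_{T-1},0)$ and $g=(g(1),\dots,g(T))$ as row vectors. The matrix $A$ is nonnegative and nilpotent, so iterating (12) gives, entrywise,
$$v\le ST^3g\sum_{i\ge0}\delta^i(A+A^2)^i\le ST^3g\sum_{i\ge0}\varepsilon^iA^i.$$
For the second inequality, there are at most $2^i$ ways to write $i$ as an ordered sum of ones and twos, each with at least $i/2$ terms. The coefficient of $A^i$ is therefore at most $(2\sqrt\delta)^i\le\varepsilon^i$.

The sum to be bounded is $(vA)_T$, and we have shown that
$$(vA)_T\le\frac{ST^3}\varepsilon\big(Z-g(T)\big),\qquad Z=\sum_{i\ge0}\varepsilon^i(gA^i)_T. \tag{13}$$
Here $Z$ is a sum over all increasing chains from $0$ to $T$. Each gap of length $u$ has weight $g(u)$, and each interior point $r$ has weight $\varepsilon\ell_r^3$.

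*Step 2: eliminating one level at a time.* For multiples $s<t$ of $M^j$ in $[0,T]$, let $Z_j(s,t)$ be the same sum over chains from $s$ to $t$ whose interior points have level below $j$. We claim that
$$Z_j(s,t)\le c_j\,g(t-s),\qquad c_j=(1-20\varepsilon j)^{-1},\qquad 0\le j\le J.$$
For $j=0$ this is an equality.

In each term of the following convolution, one of the two gaps is at least $u/2$. Hence
$$\sum_{0<r<u}g(r)g(u-r)\le16g(u)\sum_{r\ge1}r^{-3}\le20g(u). \tag{14}$$
Now let $j<J$, and let $s,t$ be multiples of $M^{j+1}$. Split each chain counted by $Z_{j+1}(s,t)$ at its points of level $j$, and apply the inductive bound to the pieces. These points lie on the lattice $M^j\mathbb Z$, have weight $\varepsilon M^{3j}$, and satisfy $g(M^ju)=M^{-3j}g(u)$. By (14), chains with exactly $i$ such points contribute at most $c_j(20\varepsilon c_j)^ig(t-s)$. Summing over $i$ gives the constant $c_j/(1-20\varepsilon c_j)=c_{j+1}$, which proves the claim.

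Thus $Z=Z_J(0,T)\le2T^{-3}$, and (13) gives $(vA)_T\le S/\varepsilon$. ∎

## Appendix C. Proofs of the upper bounds

### Proof of Theorem 1

*Sizes of the parameters.* By (7), $J\le1+(\log\kappa)/k$ and $\log\kappa\log\log\kappa\le k^2$. Also $\log(18k)=O(\log\log\kappa)$. Hence $J\log(18k)=O(k)$ and $\log T=O(k^2)$. Proposition 1 and Lemma 2 give
$$\Gamma\le K^{O(1)},\qquad BT\ge N/K^{O(1)},\qquad \lambda^{-1/2}\le T\le4M\lambda^{-1/2}. \tag{15}$$
For $\theta<\lambda$ we have $(h+\theta)^{-1}\le(\lambda/\theta)(h+\lambda)^{-1}$. Therefore (8) holds for $T^{-2}\le\theta\le1$ with $a(\theta)$ replaced by $\bar a(\theta)=(4M)^4a(\max\{\theta,\lambda\})$. For $1\le\tau\le T$,
$$\bar a(\tau^{-2})\le(4M)^4a(\lambda),\qquad \frac{\bar a(\tau^{-2})}\tau\le(4M)^4\sqrt\lambda\,N_\lambda\le\frac{(4M)^5N_\lambda}T. \tag{16}$$
Define
$$\delta=\frac{K^4\Gamma^2(4M)^5N_\lambda}{BT},\qquad \delta'=\frac{K^4\Gamma^2(4M)^4a(\lambda)}{BT}\le\delta.$$
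By (15), $\delta\le K^{O(1)}N_\lambda/N$ and $T\le4MN_\lambda$. For $C$ large enough, $N\ge\Lambda N_\lambda$ therefore ensures $\delta\le(80J)^{-2}$ and $N\ge2T$. In particular, at most $N$ samples are used.

*The error recursion.* Put $\Delta_t=X_t-X_*$ and $R_t=\mathbb E\|\Delta_t\|_H^2$. Let $\Xi_s$ be the average gradient in batch $s$ minus $\nabla f(X_s)$. Then
$$\Delta_t=\Delta_1Q_{0,t}(H)-\sum_{0<s<t}\eta_s\Xi_sQ_{s,t}(H).$$
The $\Xi_s$ are martingale differences, so the terms are orthogonal in expectation.

Let $\mathcal B=\lambda^2\|\Delta_1(H+\lambda I)^{-1}\|_H^2$. Since $\ell_r\le\min\{r,T-r\}$ for $0<r<T$, we have $q_{0,t}=q_{s,T}=1$. Moreover, $1+ht^2\ge(t/T)^2(1+h/\lambda)$. Proposition 1 thus gives
$$\|\Delta_1Q_{0,t}(H)\|_H^2\le\Gamma^2(T/t)^4\mathcal B.$$
With $\tau=t-s$, it also gives $|Q_{s,t}(h)|\le\Gamma q_{s,t}^2\tau^{-2}(h+\tau^{-2})^{-1}$. By (8) and conditional independence within a batch,
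$$\mathbb E\|\Xi_sQ_{s,t}(H)\|_H^2\le\frac{\Gamma^2q_{s,t}^4\,\bar a(\tau^{-2})}{b_s\tau^4}(R_s+\sigma^2).$$
Set $v_s=(R_s+\sigma^2)/p_s$. Using $\eta_s\le K^2\ell_s^2$ and (6), we obtain
$$R_t\le\Gamma^2\Big(\frac Tt\Big)^4\mathcal B+\frac{K^4\Gamma^2}B\sum_{0<s<t}v_s\ell_s^3\,\frac{T-s}T\,\frac{q_{s,t}^4\,\bar a((t-s)^{-2})}{(t-s)^4}. \tag{17}$$

*Intermediate iterates.* For $t<T$, bound $(T-s)/T$ by one and use the second estimate in (16). Add $\sigma^2$ and divide by $p_t$. The definition of $p_t$ gives both $p_t\ge T/t$ and $p_t\ge q_{s,t}$. The result is (12) with $S=\Gamma^2\mathcal B+\sigma^2$.

*The last iterate.* For $t=T$, use $q_{s,T}=1$ and the first estimate in (16). By Lemma 3,
$$R_T\le\Gamma^2\mathcal B+\delta'\sum_{0<s<T}\frac{v_s\ell_s^3}{(T-s)^3}\le\Gamma^2\mathcal B+40J\delta'(\Gamma^2\mathcal B+\sigma^2).$$
We have both $40J\delta'\le1$ and $40J\delta'\le K^{O(1)}a(\lambda)/N$. This proves (9) for a sufficiently large $C$. ∎

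### Verification of settings (A) and (B)

Put $\omega(y)=y^\top H(H+\theta I)^{-2}y$ and $\Delta=X-X_*$. Bounding the variance by the second moment shows that the left side of (8) is at most
$$2\mathbb E[\|\Delta y\|^2\omega(y)]+2\sigma^2\mathbb E\omega(y).$$

In (A), Cauchy–Schwarz gives $\mathbb E[\langle y,u\rangle^2\langle y,v\rangle^2]\le\alpha(u^\top Hu)(v^\top Hv)$. The first expectation is therefore at most $\alpha\|\Delta\|_H^2d(\theta)$. Also $\mathbb E\omega=d(\theta)$ and $\alpha\ge1$.

In (B), use $\omega(y)\le\min\{\|y\|^2/\theta,\ y^\top H^{-1}y\}$. For the second expectation, use $\operatorname{tr}H\le R^2$ and $n\le\tilde\kappa$. These follow from the two hypotheses by taking traces against $I$ and $H^{-1}$, respectively, and applying Jensen's inequality.

### Proof of Corollary 1

We have $N_\lambda\le D/\sqrt\lambda$. Let $\Lambda'$ be the value of $\Lambda$ at $\kappa=\max\{16,N^2\}$.

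For the first claim, choose $\lambda=(\Lambda'D/N)^2$. If $\lambda>1$, then $X_1$ satisfies the bound. Otherwise $1/\lambda\le N^2$, so $\Lambda\le\Lambda'$ and Theorem 1 applies. Now use $\mathcal B\le\lambda\|\Delta_1\|^2$.

For the second claim, put $\kappa_0=\max\{16,1/\mu\}$, $V=\exp(C'\sqrt{\log\kappa_0\log\log\kappa_0})$ and $\lambda=\mu/V$. Since $\log\kappa\le(1+C')\log\kappa_0$,
$$\log\Lambda\le C\sqrt{(1+C')(1+\log(1+C'))}\,\sqrt{\log\kappa_0\log\log\kappa_0}.$$
A sufficiently large absolute constant $C'$ gives $\Lambda\le V$ and $V\ge4$. Take $N=\lceil V^{3/2}D/\sqrt\mu\,\rceil$. Since $\mathcal B\le V^{-2}\|\Delta_1\|_H^2$, Theorem 1 gives the required reduction. ∎

### Proof of Corollary 2

Take $L=1$. Condition (10) gives $\mathcal B\le\lambda^\zeta$. Also
$$d(\theta)\le\int_0^\infty\min\{1,x^{-2\nu}\theta^{-2}\}\,dx\le2\theta^{-1/\nu}.$$
Hence $N_\lambda\le(1+4\alpha)\lambda^{-1/\min\{\nu,2\}}$. With $\Lambda'$ as above, Theorem 1 applies whenever
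$$1\ge\lambda\ge\lambda_0:=\big((1+4\alpha)\Lambda'/N\big)^{\min\{\nu,2\}}.$$
It gives an error of at most $\Lambda'(\lambda^\zeta+4\alpha\sigma^2\lambda^{-1/\nu}/N)$. Choose $\lambda=\lambda_0$ if $\sigma=0$, and $\lambda=\max\{\lambda_0,N^{-\nu/(\zeta\nu+1)}\}$ if $\sigma=1$. ∎

## Appendix D. Proofs of the lower bounds

The rows of $X$ evolve separately under (2), so we may take $m=1$.

### Proof of Theorem 2

Fix $j$, and let $\theta=\bar h_j$ be the $j$-th largest eigenvalue of $\bar H$. In an eigenbasis of $\bar H$, consider $H=\operatorname{diag}(hI_j,\mu I_{n-j})$ with $h\in[\mu,\theta]$. Let $\Delta_1$ be a unit vector supported on the first $j$ coordinates.

*A polynomial representation.* Induction in (2) gives
$$\Delta_{N+1}=\Delta_1\sum_{S\subseteq\{1,\dots,N\}}c_S\prod_{s\in S}y_sy_s^\top.$$
Products are taken in increasing order, $c_\emptyset=1$, and the scalars $c_S$ do not depend on $h$.

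Condition on the first $j$ coordinates of every $y_s$. The conditional mean of $y_sy_s^\top$ is $\operatorname{diag}(h(I+Y_s),\mu I)$, where $Y_s=u_su_s^\top-I$ and the $u_s\sim\mathcal N(0,I_j)$ are independent. Each sample occurs at most once in each product. Hence the conditional mean of $\Delta_{N+1}$ is supported on the first $j$ coordinates and equals
$$\Delta_1\sum_S\phi_S(h)\,h^{|S|}\prod_{s\in S}Y_s,\qquad \phi_S(h)=\sum_{S'\supseteq S}c_{S'}h^{|S'|-|S|}.$$
We have $\mathbb EY_s=0$ and $\mathbb EY_s^2=(j+1)I$. Terms with different $S$ are orthogonal, because some $Y_s$ occurs exactly once in their inner product. Jensen's inequality and the assumed error bound yield
$$\sum_S\phi_S(h)^2\big((j+1)h^2\big)^{|S|}\le\tfrac14.$$

Define $P(w)=\sum_Sc_Sw^{|S|}=\sum_S\phi_S(h)(w-h)^{|S|}$. By Cauchy–Schwarz, for every complex $w$ and every $h\in[\mu,\theta]$,
$$|P(w)|^2\le\frac14\left(1+\frac{|w-h|^2}{(j+1)h^2}\right)^N. \tag{18}$$

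*Reducing the degree.* Put $x=N/(j+1)$. Since $P(0)=1$, (18) implies $x\ge\log4>1$. It also gives $|P|\le1/2$ on $[\mu,\theta]$, and $|P(w)|\le e^{2x}/2$ for $|w|\le\theta$.

Let $P_r$ be the Taylor polynomial of $P$ at zero of degree $r=\lceil1+2x/\log2\rceil\le5x$. Cauchy's estimates give $|P-P_r|\le e^{2x}2^{-r-1}\le1/4$ on $[0,\theta/2]$.

Suppose $\theta\ge8\mu$, and put $b=\sqrt{\theta/(2\mu)}\ge2$. Then $P_r(0)=1$ and $|P_r|\le3/4$ on $[\mu,\theta/2]$. By the extremal property of Chebyshev polynomials, a polynomial of degree at most $r$ bounded by one on this interval is at most $((b+1)/(b-1))^r$ at zero. Therefore
$$\frac43\le\Big(\frac{b+1}{b-1}\Big)^r\le e^{4r/b}.$$
It follows that $x\ge\sqrt{\theta/\mu}/100$. This also holds if $\theta<8\mu$, since $x>1$. Thus
$$N\ge\frac1{100\sqrt\mu}\max_j\,j\sqrt{\bar h_j}.$$

Finally, divide the eigenvalues into at most $1+\log_4(L/\mu)$ groups $(4^{-i-1}L,4^{-i}L]$. A group whose last index is $j$ contributes at most $2j\sqrt{\bar h_j}$ to $\operatorname{tr}(\bar H^{1/2})$. ∎

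### Proof of Theorem 3

Rescale so that $L=1$, and take $H=hI$ with $h\in[\mu,1]$. Put
$$\vartheta=\arccos\frac1{\sqrt{n+2}},\qquad \psi(x)=1-2x\cos\vartheta+x^2,\qquad x_t=\sqrt{n+2}\,\eta_t.$$
Step $t$ multiplies the expected squared error by exactly $1-2\eta_th+(n+2)\eta_t^2h^2=\psi(x_th)$. Hence
$$\sum_{t=1}^N\log\psi(x_th)\le-\log4\qquad(\mu\le h\le1). \tag{19}$$

Let $\beta=\pi/(2(\pi-\vartheta))\in(1/2,1)$. For $|\arg c|<\pi$, integration by parts and Euler's beta integral give
$$\int_0^\infty\log(1+cu)\,u^{-\beta-1}du=\frac{\pi c^\beta}{\beta\sin\pi\beta}.$$
Add the cases $c=e^{\pm i(\pi-\vartheta)}$. Since $\cos(\beta(\pi-\vartheta))=0$, we obtain $\int_0^\infty\log\psi(u)\,u^{-\beta-1}du=0$.

Define
$$\Psi(x)=\int_\mu^1\log\psi(xh)\,h^{-\beta-1}dh+\frac{\log\psi(x)}\beta.$$
We claim that $\Psi(x)\ge-10$ for all real $x$. For $x\le0$, both terms are nonnegative.

For $x>0$, the integrand is first negative and then positive on $(0,\infty)$, and its total integral is zero. Its integral over $(0,\mu)$ is therefore nonpositive. So its integral over $(\mu,1)$ is at least the negative of its integral over $(1,\infty)$. For $u\ge0$ we have $(1+u^2)/e\le\psi(u)\le1+u^2$. Thus
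$$\Psi(x)\ge-\int_1^\infty\log\frac{\psi(xh)}{\psi(x)}\,h^{-\beta-1}dh\ge-\int_1^\infty(1+2\log h)\,h^{-\beta-1}dh=-\frac1\beta-\frac2{\beta^2}\ge-10.$$

On the other hand, (19) gives $\sum_t\Psi(x_t)\le-(\log4)\mu^{-\beta}/\beta$. Hence $N\ge\mu^{-\beta}/10$. Finally, $\arcsin u\le\pi u/2$ on $[0,1]$ implies $\beta\ge1/(1+(n+2)^{-1/2})$. ∎

### Proof of Proposition 2

Put $u=(X_*-X_1)H^{1/2}$. The task is to estimate $u$ in Euclidean norm from standard Gaussian linear measurements. Every $u$ supported on the first $j$ eigendirections with $\|u\|^2\le j^{-\zeta\nu}$ satisfies (10).

Without noise, take $j=2N$ and let $u$ be uniform on the sphere of squared radius $j^{-\zeta\nu}$ in those directions. Given the data, the component of $u$ orthogonal to the $N$ measurement vectors in $\mathbb R^j$ has a symmetric distribution. Its expected squared norm is $j^{-\zeta\nu}/2$, which bounds the error from below.

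With noise, take $j=\lceil(4N)^{1/(\zeta\nu+1)}\rceil$ and let $u$ be uniform on $\{\pm\delta\}^j$, where $\delta^2=j^{-\zeta\nu-1}$. The laws of the data for two targets differing in one sign have Kullback–Leibler divergence $2N\delta^2\le1/2$. By Pinsker's inequality, each sign is misestimated with probability at least $1/4$. The expected squared error is therefore at least $j\delta^2/4=j^{-\zeta\nu}/4$. ∎
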